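# Two-State Social Learning with an Unknown Base Rate: No Certainty without an Atom

Claude

*Autonomous unpublished manuscript*

## Abstract

Frick, Iijima, and Ishii (2023) show that slow learning can fail completely when agents are certain of a slightly wrong base rate. This paper asks what happens when agents instead hold a correct prior over the base rate. I study sequential social learning with two states, two actions, and smoothly heterogeneous preferences, where the base rate is the share of agents who always adopt. For an arbitrary prior, almost surely, society becomes certain of the state only if the true base rate is an atom of that prior. Thus every atomless prior, however concentrated or singular, lowers the probability of learning from one to zero. The expected long-run error is nevertheless at most proportional to the width of the prior's support. In contrast, a single agent who buys information at a cost that is sufficiently flat near zero learns the state under every prior over the base rate.

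## 1 Introduction

### 1.1 Motivation and overview

To infer a product's quality from other people's purchases, one needs to know how many of them would have bought it regardless. Frick, Iijima, and Ishii (2023, henceforth FII) show that much hinges on this base rate. As society grows confident, actions carry less and less information, until any fixed error in the base rate dominates inference. Agents who know the base rate learn the state. Agents who are slightly wrong about it reach the same conclusion in every state.

Both kinds of agents are dogmatic. The obvious remedy is to admit some doubt and estimate the base rate along with the state. *Which priors over the base rate allow society to learn?*

I address this question in a smooth two-state version of FII's social learning model, with no restriction on the prior. Theorem 1 shows that, outside an event of prior probability zero, society learns the state only if it assigned positive probability to the *exact* base rate. Under any atomless prior, beliefs almost surely stall short of certainty, although the model is correctly specified. The exception for atoms is needed: if the prior puts nearly all its mass on one point, learning has probability close to one, however the remaining mass is spread (Proposition 1).

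The failure arises because society can settle on two explanations of its history: a bad product with a high base rate, and a good product with a slightly lower one. The public belief then adjusts until both explanations predict the same behavior. The difficulty is to show that this always happens. An atomless prior can look like a point mass at every small scale, so that each opportunity to stall is very unlikely. The proof bounds these small probabilities sharply enough to add them up.

Section 4 draws two implications. First, doubt does limit the damage. If the prior is supported on an interval of length $w$, the expected long-run error is $O(w)$, and this order is attained. Second, FII's two examples of slow learning respond to doubt in opposite ways. Under FII's Inada condition, costly information acquisition succeeds for every prior over the base rate.

### 1.2 Related literature

The benchmarks are the learning theorem of Goeree, Palfrey, and Rogers (2006) and the fragility results of FII and of Frick, Iijima, and Ishii (2020). Confounded long-run beliefs go back to McLennan (1984) and Smith and Sørensen (2000), where they arise with positive probability. Lemma 1 builds on the latter's idea that multiplicative noise stabilizes such beliefs, and on FII's use of fractional powers to construct supermartingales.

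The closest result is by Kaji, Kandori, and Yamamoto (2026a, b), who strengthen the incomplete learning phenomenon of Lai and Robbins (1982). In a linear regression with Gaussian noise and a Gaussian prior, they show that complete learning has probability zero at regular parameters, under smooth or optimal policies. The contraction of their "action gap" is the conjugate counterpart of Lemma 1. Their analysis uses the explicit Gaussian posterior, so it does not show which feature of the prior is responsible. In the present model I allow every prior and show that the absence of atoms suffices.

Uncertainty about the signal process also obstructs learning in Acemoglu, Chernozhukov, and Yildiz (2016) and Jackson, Malladi, and McAdams (2026), through a failure of identification. Here the parameters are identified. Long samples of actions at two suitable public beliefs would reveal both the state and the base rate, but society never generates such samples.

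## 2 Model

### 2.1 Setup

A state $\omega\in\{0,1\}$ and a base rate $\beta$ are drawn once and independently. State 1 has probability $\mu_0\in(0,1)$, and $\beta$ has distribution $\pi$ on a compact interval $B$. In each period $t=0,1,\dots$, an action $z_t\in\{0,1\}$ is publicly observed, with
$$\mathbb P(z_t=1\mid\omega,\beta,z_0,\dots,z_{t-1})=\beta+g_\omega(\mu_t).\tag{1}$$
Here $\mu_t:=\mathbb P(\omega=1\mid z_0,\dots,z_{t-1})$ is the *public belief*. Write $h:=g_1-g_0$. The following assumption is maintained throughout.

**Assumption 1.**

1. *(Regularity).* $g_0,g_1\in C^3[0,1]$, and $\beta+g_\omega(\mu)\in(0,1)$ for all $\beta,\omega,\mu$.
2. *(Slow learning).* $h>0$ on $(0,1)$, $h(0)=h(1)=0$, and $h'(0)>0>h'(1)$.

**Remark 1.** This captures the social learning model in Section 4.2.2 of FII. A known share $\alpha$ of agents are responsive: each adopts if her posterior exceeds her private cutoff. Cutoffs have cdf $F\in C^3[0,1]$ with $F'>0$. The other agents have a dominant action, and $\beta\in B\subset(0,1-\alpha)$ is the share who always adopt.

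Private signals $s$ have densities $\phi_\omega$, where $L=\phi_1/\phi_0$ is nonconstant and bounded away from $0$ and $\infty$. A responsive agent's type carries no information about $(\omega,\beta)$, so her posterior is $\mu^s=\mu L(s)/(\mu L(s)+1-\mu)$. Then (1) holds with $g_\omega(\mu)=\alpha\int F(\mu^s)\phi_\omega(s)\,ds$. Assumption 1.2 follows from
$$h(\mu)=\alpha\operatorname{Cov}_0(L,F(\mu^s)),\quad h'(0)=\alpha F'(0)\operatorname{Var}_0(L),\quad h'(1)=-\alpha F'(1)\operatorname{Var}_1(1/L).\qquad\blacktriangle$$

The martingale $\mu_t$ has a limit $\mu_\infty$. Society *learns* if $\mu_\infty\in\{0,1\}$, in which case $\mu_\infty=\omega$ almost surely (a.s.). If $\pi$ is a point mass, society learns a.s., because $h>0$ at mixed beliefs.

### 2.2 Joint beliefs

Let $\pi_\omega$ be the posterior over $\beta$ conditional on state $\omega$. Let $x:=h'(0)\mu/(1-\mu)$ be the posterior odds, scaled so that $h=x+O(x^2)$. A *joint belief* is a triple $(x,\pi_0,\pi_1)$ that arises from some prior after some history. Starting from a joint belief, let $\mathbb P_\omega$ denote probability conditional on $\omega$. Write $\mathbb P_{\omega,b}$ or $\mathbb P_{\omega,A}$ when also conditioning on $\beta=b$ or $\beta\in A$.

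Let $m_\omega$ be the mean of $\pi_\omega$, and define
$$Y:=h(\mu)-(m_0-m_1),\qquad \sigma_\omega:=\Big(\int|\beta-m_\omega|^6d\pi_\omega\Big)^{1/6},\qquad\sigma:=\sigma_0+\sigma_1.$$
Thus $Y$ is the difference between the two states' predictions of the next action, and $\sigma$ measures the remaining doubt about the base rate given the state.

## 3 Long-run beliefs

### 3.1 Main result

**Theorem 1.** *For every $\mu_0\in(0,1)$ and every prior $\pi$ on $B$,*
$$\mathbb P\big(\text{society learns and }\pi(\{\beta\})=0\big)=0.$$
*In particular, if $\pi$ is atomless, then $0<\mu_\infty<1$ a.s.*

So the probability of learning is at most the total mass of the atoms of $\pi$. The next result shows that atoms do make learning possible.

**Proposition 1.** *Fix $\mu_0$, $b\in B$, and $\varepsilon>0$. There is $\delta>0$ such that society learns with probability at least $1-\varepsilon$ whenever $\pi(\{b\})\ge1-\delta$.*

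For example, a point mass contaminated by a little uniform noise yields learning with probability close to one. If the point mass is then spread over an interval, however short, this probability drops to zero.

The rest of this section presents the three steps behind Theorem 1. By symmetry, it is enough to study whether $x_t\to0$ in state 0. None of the constants below depend on the prior.

### 3.2 Confounded beliefs

When $m_0-m_1=h(\mu)$, the two states make the same prediction. The first step shows that a neighborhood of this configuration is a trap.

**Lemma 1.** *There exist $\eta,\bar x>0$ such that, from any joint belief with $x_0\le\bar x$ and $|Y|+\sigma<\eta x_0$,*
$$\mathbb P_0(x_0/2<x_t<2x_0\text{ for all }t)\ge1/2.$$

Call such joint beliefs *confounded*. To see the idea, note that $Y$ determines how much the public belief moves, and hence how much $h(\mu)$ and $Y$ itself move. Such multiplicative noise drives $Y$ to zero. Learning about the base rate adds further shocks, but their cumulative effect is bounded uniformly over priors.

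### 3.3 Split beliefs

Call a joint belief *$K$-split* if, for some $b$,
$$\pi_0\big([b+x/K,\,b+Kx]\big)\ge1/K\quad\text{and}\quad\pi_1\big([b-Kx,\,b]\big)\ge1/K.\tag{2}$$
That is, society entertains two explanations whose base rates differ by an amount comparable to $h(\mu)$.

**Lemma 2.** *For every $K$ there is $c>0$ such that, from any $K$-split belief with $x_0\le c$,*
$$\mathbb P_0(cx_0\le x_\infty\le x_0/c)\ge c.$$

The proof exhibits a route to a confounded belief. Suppose the public belief rises well above $x_0$ and stays there briefly. State 1 attributes the extra adoptions to responsive agents, so only state 0 revises its base rate upward. A run of rejections then lowers the public belief until $h(\mu)$ matches the gap between the two estimates.

### 3.4 From atomless priors to split beliefs

Call a joint belief *$K$-regular* if it has three properties:

1. $\int e^{(\beta-b)^2/(Kx^2)}d\pi_0\le K$ for some $b$.
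2. $\log(d\pi_1/d\pi_0)$ is $(K/x)$-Lipschitz.
3. Every atom of $\pi_0$ has mass below $1/2$.

No lower bound is imposed on the dispersion of $\pi_0$.

**Lemma 3.** *For every $K$ there is $c>0$ such that, from any $K$-regular belief with $x_0\le c$, we have $\mathbb P_0(x_\infty>0)\ge c$.*

This is the central step. The following example shows why Lemma 2 does not suffice.

**Example 1.** Let $\beta=b+w\sum_{k\ge2}\epsilon_k4^{-k}$, where the digits $\epsilon_k\in\{0,1\}$ are independent and $\mathbb P(\epsilon_k=1)=1/k$. This prior is atomless, because $\sum1/k=\infty$. Yet conditional on the earlier digits, it is nearly a point mass at scale $4^{-k}$, with a rare branch of weight $1/k$. ▲

I show that a suitably chosen rare branch of weight $p$ leads to a split belief with probability at least *proportional* to $p$. By Lemma 2, branches at different scales cause beliefs to stall at different levels. These events are essentially disjoint, so their probabilities can be summed.

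Finally, an entropy bound shows that if society learned at a base rate that is not an atom, it would pass through regular beliefs from which learning is nearly certain. This contradicts Lemma 3.

## 4 Applications

### 4.1 The cost of a small doubt

In FII, an arbitrarily small dogmatic error can produce the largest possible long-run mistake. The mistake caused by a small doubt is proportional to its size.

**Proposition 2.** *Fix $\mu_0$, and let $\pi$ be supported on an interval of length $w$.*

1. *$\mathbb E|\mu_\infty-\omega|\le Cw$, where $C$ depends only on $h$.*
2. *For every $\delta>0$ there is $c>0$ with the following property. If $0<w\le c$ and $\pi$ has standard deviation at least $\delta w$, then society fails to learn with probability at least $c$, and $\mathbb E|\mu_\infty-\omega|\ge cw$.*

The second part also covers atomic priors. With two equally likely base rates, the probability of failure stays bounded away from zero as the two rates approach each other.

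### 4.2 Costly information acquisition

Consider the single-agent model in Section 4.2.1 of FII. The state lies in a finite set $\Omega\subset\mathbb R$. Each period the agent chooses a precision $\gamma\in[0,\bar\gamma]$ and observes a binary signal with success probability $\beta+\gamma\omega\in(0,1)$. She myopically maximizes $\mathbb E[v(\mu_{t+1})]-\mathcal C(\gamma)$, where $\mu_t$ is her belief over $\Omega$. Now give her a correct prior over $\beta$.

**Proposition 3.** *Suppose $v$ is $C^2$ with a positive-definite Hessian, and $\mathcal C$ is continuous and nondecreasing with $\mathcal C(\gamma)-\mathcal C(0)=o(\gamma^2)$. Then, for every prior over $\beta$, the agent learns $\omega$ a.s.*

Two explanations can agree at only one precision. An agent who values information chooses a different one. Under social learning, no agent has a reason to do so.

## 5 Concluding remarks

In this model, a dogmatic society can be entirely wrong, and a society with an atomless prior never becomes certain. Several questions remain open. Theorem 1 concerns $\pi$-almost every base rate, so it is silent on base rates drawn from a distribution singular to $\pi$. I also do not determine whether every atom permits learning with positive probability. Finally, the proofs use two states, two actions, and an additive base rate. With more states or actions, the public belief would have to equalize several predictions at once.

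## Appendix

Constants $c,C>0$ may change from line to line. They depend only on $B,g_0,g_1$ and the parameters of the statement being proved. Write $a\asymp a'$ if $c\le a/a'\le C$. A *dyadic* number is an integer power of 2. The symbol $\Delta$ denotes a one-period increment, and $\mathbb E_t$ is expectation given the history. Time is reset to 0 when starting from a joint belief. Let $h_t:=h(\mu_t)$ and $S_t:=\sum_{s<t}h_s$.

## A Proofs for Section 3

### A.1 Preliminary results

*Updating.* Let $\xi(p):=(z-p)/(p(1-p))$. All success probabilities lie in a compact subset of $(0,1)$, so $1\le|\xi|\le C$. The likelihood ratio of $p+d$ to $p$ is $1+d\,\xi(p)\in[c,C]$. Under success probability $p+d$, the mean of $\xi(p)$ is $d/(p(1-p))$. Also, $\xi(p)-\xi(p+d)$ lies between $d$ and $Cd$.

With $\xi_\omega:=\xi(m_\omega+g_\omega)$, Bayes' rule reads
$$x_{t+1}=x_t(1+Y\xi_0)=\frac{x_t}{1-Y\xi_1},\qquad d\pi_{\omega,t+1}=\big(1+(\beta-m_\omega)\xi_\omega\big)\,d\pi_{\omega,t}.\tag{3}$$
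On period-$t$ histories, $d\mathbb P_1/d\mathbb P_0=x_t/x_0$. Each period adds $\xi(\beta+g_1)-\xi(\beta+g_0)\in[-Ch_t,0]$ to the derivative of $\log(d\pi_1/d\pi_0)$. Hence this function is nonincreasing, and its Lipschitz constant grows by at most $CS_t$.

*Concentration.* Let $f_n:=n^{-1}\sum_{t<n}(z_t-g_\omega(\mu_t))$. The Azuma–Hoeffding inequality gives $\mathbb P_{\omega,\beta}(|f_n-\beta|>y)\le2e^{-2ny^2}$. Therefore
$$\mathbb E_\omega\int e^{n(\beta-f_n)^2}d\pi_{\omega,n}\le3.\tag{4}$$
For every $b$ we have $\sigma_\omega^6\le64\int|\beta-b|^6d\pi_\omega$, and for fixed $b$ the right side is a $\mathbb P_\omega$-martingale. Thus
$$\mathbb E_\omega\sigma_{\omega,t}^6\le C\min\{\sigma_{\omega,0}^6,t^{-3}\},\qquad\mathbb P_\omega\big(\sup_t\sigma_{\omega,t}>y\big)\le C\sigma_{\omega,0}^6/y^6.\tag{5}$$

*Reference points.* Given $b$, put $u:=\beta-b$ and $\zeta_\omega:=\xi(b+g_\omega)$, and define
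$$\Theta^\omega_t:=\sum_{s<t}\zeta_{\omega,s},\qquad\ell^\omega_t(u):=\prod_{s<t}(1+u\zeta_{\omega,s}).$$
Then $d\pi_{\omega,t}\propto\ell_t^\omega\,d\pi_{\omega,0}$, and
$$e^{u\Theta_t^\omega-Ctu^2}\le\ell_t^\omega(u)\le e^{u\Theta_t^\omega-ctu^2},\qquad0\le\Delta(\Theta^0-\Theta^1)\le Ch_t.\tag{6}$$

*Quantiles.* The following observation is used repeatedly.

**(Q)** Suppose a closed interval $N$ has mass at least $1-\varepsilon/2$, and no interval of length $r$ has mass $1-\varepsilon$ or more. Then for some $b'$, both $N\cap(-\infty,b']$ and $N\cap(b'+r,\infty)$ have mass at least $\varepsilon/4$.

To see this, take the least $b'$ for which the first set has mass at least $\varepsilon/4$.

### A.2 Proof of Lemma 1

Take $\bar x$ small, so that in particular $h/x$ and $dh/dx$ lie in $[1/2,2]$ for $x\le4\bar x$. Let $a:=x_0$ and $k(x):=x\,dh/dx$, and let $v_\omega$ be the variance of $\pi_\omega$. Define
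$$w:=\frac{k(x)Y+v_1-v_0}{a^2},\qquad s:=\frac\sigma a.$$
For a small $\varepsilon$, let $\tau$ be the first time that $x\notin(a/2,2a)$, $s>1$, or $|w|>\varepsilon$. Before $\tau$ we have $|Y|\le Ca(|w|+s^2)$.

By (3), $\Delta m_\omega=v_\omega\xi_\omega$ and $\Delta v_\omega=\xi_\omega\int(\beta-m_\omega)^3d\pi_\omega-v_\omega^2\xi_\omega^2$. Since $\xi_1=\xi_0+O(|Y|)$, Taylor's theorem gives
$$\Delta Y=a^2w\,\xi_0+O(a^2Y^2+\sigma^2|Y|),\qquad\Delta k=xk'(x)Y\xi_0+O(a^2Y^2).$$
Combining these expressions,
$$\Delta w=a\Big(\frac ka\,w+j\Big)\xi_0+O\big(a^2(w^2+s^3)\big),\tag{7}$$
where $k/a\in[1/4,4]$, and $j$ is known before the action is observed and satisfies $|j|\le C(w^2+s^3)$.

Let $\delta_t:=\min\{\eta,(a^2t)^{-1/2}\}^3$ and $\psi_t(w):=(w^2+\delta_t^2)^{3/8}$, so that $\psi_{t+1}\le\psi_t$. Fix a large $A$ and consider two cases.

* Suppose $|w|\ge A(\delta_t+s^3)$. Then $w^2+s^3\le(\varepsilon+1/A)|w|$. By (7), $|\Delta w|\asymp a|w|$ and $|\mathbb E_t\Delta w|\le Ca^2(\varepsilon+1/A)|w|$. Along the step, $\psi_t''\le-c|w|^{-5/4}$. Hence $\mathbb E_t\Delta\psi\le-ca^2|w|^{3/4}$ when $\varepsilon$ and $1/A$ are small.
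* Suppose $|w|<A(\delta_t+s^3)$. The bounds $|\psi_t'|\le\delta_t^{-5/4}|w|$ and $|\psi_t''|\le\delta_t^{-5/4}$ give $\mathbb E_t\Delta\psi\le Ca^2\delta_t^{-5/4}(\delta_t+s^3)^2$.

In both cases,
$$\mathbb E_t\Delta\psi\le-ca^2|w|^{3/4}+Ca^2\delta_t^{-5/4}(\delta_t+s^3)^2.$$
Up to time $\tau$ we have $\mathbb P_0\le C\,\mathbb P_1$, so (5) gives $\mathbb E_0[s_t^6;\,t<\tau]\le C\delta_t^2$. Moreover, $\sum_ta^2\delta_t^{3/4}\le C\eta^{1/4}$ and $|w_0|\le C\eta$. Summing over $t$ yields
$$\mathbb P_0(\tau<\infty,|w_\tau|>\varepsilon)+\mathbb E_0\sum_{t<\tau}a^2|w_t|^{3/4}\le C\eta^{1/4}.$$

It follows that $\mathbb E_0\sum_{t<\tau}Y_t^2\le C\,\mathbb E_0\sum_{t<\tau}a^2(w_t^2+s_t^4)\le C\eta^{1/4}$. So the martingale $x_{t\wedge\tau}$ leaves $(a/2,2a)$ with probability at most $C\eta^{1/4}$. By (5), stopping with $s_\tau>1$ has probability at most $C\eta^6$. Thus $\mathbb P_0(\tau<\infty)\le1/2$ for small $\eta$. ∎

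### A.3 Proof of Lemma 2

Let $\tau^*$ be the first time that the joint belief is confounded or $x>\bar x$.

**Lemma 4.** *From any joint belief, for each $\omega$ and $a>0$,*
$$\mathbb E_\omega\#\{t<\tau^*:x_t>a\}\le C/a^2,\qquad\mathbb E_\omega\sum_{t<\tau^*}h_t\mathbf 1\{x_t>a\}\le C/a.$$

*Proof.* By summing over dyadic bands, it suffices to bound the expected time in $(a/2,a]$ by $C/a^2$. We may start in this band. Then $d\mathbb P_1/d\mathbb P_0\le2$ whenever $x_t$ is in the band, so we may take $\omega=0$.

Let $\tau$ be the minimum of $\tau^*$ and the exit time from $(a/4,2a)$. At each $t<\tau$, either $|Y|\ge\eta a/8$ or $\sigma\ge\eta a/8$. The stopped martingale $x$ is bounded by $Ca$, so $\mathbb E_0\sum_{t<\tau}Y_t^2\le C$. By (5), $\mathbb P_0(\sigma_t\ge\eta a/8,\,t<\tau)\le C\min\{1,(a^2t)^{-3}\}$. Hence $\mathbb E_0\tau\le C/a^2$.

By strict concavity, $\mathbb E_0\sqrt{x_\tau}\le\sqrt{x_0}-c\sqrt a\,\mathbb P_0(\tau<\tau^*)$. Since $\sqrt{x_t}$ is a nonnegative supermartingale, the expected number of such passages starting from the band is at most $C$. ∎

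By Lemma 1, it suffices to show that a confounded belief with $x\asymp x_0$ is reached with probability at least $c$.

**Step 1: Removing the tails.** Let $a:=x_0$ and $n:=\lceil a^{-2}\rceil$, and let $I_0,I_1$ be the intervals in (2). Under $\mathbb P_{0,I_0}\le K\mathbb P_0$, the process $1/\pi_{0,t}(I_0)$ is a martingale. By the maximal inequality, with probability at least $3/4$ we have $x_t\le Ca$ and $\pi_{0,t}(I_0)\ge c$ for all $t$.

While $x_t\le Ca$, the log-likelihood ratio of $\mathbb P_{1,I_1}$ to $\mathbb P_{0,I_0}$ has increments $O(a)$ and drift $O(a^2)$. So with probability at least $1/2$, we also have $x_n\pi_{1,n}(I_1)\ge ca$.

Now apply (4) in both states, noting that $\mathbb P_0\le C\,\mathbb P_1$ on $\{x_n\ge ca\}$. With $\mathbb P_0$-probability at least $c$, the period-$n$ belief satisfies
$$x\asymp a,\qquad\pi_\omega(I_\omega)\ge c,\qquad\int e^{c(\beta-b)^2/a^2}d\pi_\omega\le C\quad(\omega=0,1).\tag{8}$$
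Here $f_n$ can be replaced by $b$, because the bound $\pi_\omega(I_\omega)\ge c$ forces $|f_n-b|\le Ca$.

Suppose the lemma fails. Then there is a sequence of joint beliefs satisfying (8), with $a\to0$, along which the following holds:

**(∗)** For every $H$, the probability of reaching a confounded belief with $x/a\in[1/H,H]$ tends to zero.

This holds under both $\mathbb P_0$ and $\mathbb P_1$, as their ratio is bounded at such a time.

**Step 2: A diffusion limit.** Pass to a subsequence along which $b$ and $x_0/a$ converge, and the law of $(\beta-b)/a$ under $\pi_\omega$ converges to some $\nu_\omega$. Both limits have Gaussian tails. They satisfy $\nu_0([1/K,\infty))>0$ and $\nu_1((-\infty,0])>0$.

Let $\hat m_\omega(s,\theta)$ and $\hat\sigma_\omega(s,\theta)$ be the mean and dispersion of the probability measure proportional to $e^{y\theta-sy^2/2}\nu_\omega(dy)$. The means are smooth and nondecreasing in $\theta$. Since $d\pi_1/d\pi_0$ is nonincreasing,
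$$G:=\hat m_0(s,\theta_0)-\hat m_1(s,\theta_1)\ge0\quad\text{whenever }\theta_0\ge\theta_1.$$

Put $p:=\lim b+g_0(0)$ and $\iota:=1/(p(1-p))$. Rescale by $s:=\iota a^2t$, $\theta_\omega:=a\Theta^\omega_t$, and $R:=a/x_t$. Stop the process when it leaves a compact subset of $\{R>0\}$. Then $a^2\sum\zeta_\omega^2-s\to0$ in probability. By (6) and (8), the rescaled posterior means and dispersions therefore differ from $\hat m_\omega$ and $\hat\sigma_\omega$ by $o(1)$.

Under $\mathbb P_1$, the increments are as follows.

* $\Delta\theta_1$ has mean $\iota a^2(\hat m_1+o(1))$ and variance $\iota a^2(1+o(1))$.
* $\Delta(\theta_0-\theta_1)$ is $O(a^2)$, with mean $\iota a^2(1/R+o(1))$.
* By (3), $\Delta R=(GR-1+o(1))\,a\xi_1$, with mean zero.

Processes with vanishing jumps converge in law to the solution of a well-posed diffusion equation if their initial values, cumulated conditional means, and cumulated conditional covariances match those of the equation in the limit (Ethier and Kurtz, 1986, Theorem 7.4.1). So, up to exit from compact sets, the limit solves
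$$d\theta_1=\hat m_1\,ds+dW,\qquad d\theta_0=d\theta_1+ds/R,\qquad dR=(GR-1)\,dW.\tag{9}$$
To contradict (∗), it suffices to show that (9) enters the open set
$$\mathcal T:=\{|1-GR|+(\hat\sigma_0+\hat\sigma_1)R<\eta\}$$
with positive probability.

**Step 3: $R$ comes arbitrarily close to zero.** Under $\mathbb P_1$, $1/x_t$ is a martingale, so $\inf_tx_t\ge x_0/10$ with probability at least $0.9$. By Lemma 4, with probability at least $0.8$ we also have $\tau^*\le C/a^2$ and $S_{\tau^*}\le C/a$. Given $\beta$, the process $\theta_1$ has increments $O(a)$ and drift $O(a|\beta-b|)$. Hence, with probability at least $0.7$, $(s,\theta_0,\theta_1)$ also stays in a fixed compact set $\mathcal K$ until $\tau^*$.

On this event, (∗) implies that $x$ reaches $Ha$ by time $\tau^*$, except with vanishing probability. Thus, for every large $H$, (9) has positive probability of reaching $R=1/H$ with $(s,\theta_0,\theta_1)\in\mathcal K$.

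**Step 4: Steering into $\mathcal T$.** By the support theorem (Stroock and Varadhan, 1972), a diffusion with smooth coefficients has positive probability of staying within any given distance of any controlled path on a bounded time interval. Controlled paths are obtained by replacing $dW$ in the Stratonovich form by $\chi\,ds$, with $\chi$ piecewise continuous. Here they solve
$$\dot\theta_1=\hat m_1+\chi,\qquad\dot\theta_0=\dot\theta_1+1/R,\qquad\dot R=(GR-1)\chi+\Phi,$$
where the correction term $\Phi$ is smooth up to and including $R=0$.

Fix $(s,\theta_0,\theta_1)\in\mathcal K$ and $q>0$, and start from $R=\varepsilon$. First hold $R$ constant for time $2q\varepsilon$, using the bounded control $\chi=\Phi/(1-GR)$. Then apply $\chi=-M$ for time $q/M$. As $M\to\infty$ and then $\varepsilon\to0$, the endpoint converges to $(s,\theta_0+q,\theta_1-q,R_q)$, where
$$R_q=\int_0^qe^{-\int_0^yG_q(y')dy'}dy,\qquad G_q(y):=\hat m_0(s,\theta_0+q+y)-\hat m_1(s,\theta_1-q+y)\ge0.$$

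It remains to choose $q$. The function $\Gamma(q):=G_q(0)$ is nondecreasing. It is eventually positive, by the support properties of $\nu_0,\nu_1$. It is $O(1+q)$, by their Gaussian tails. Hence, for each $\delta\in(0,1/2)$, there are arbitrarily large $q$ with
$$\Gamma(q+\delta q/4)\le(1+\delta)\,\Gamma(q-\delta q/4),$$
since otherwise $\Gamma$ would grow faster than linearly.

Take such a $q$ and write $\Gamma=\Gamma(q)$. Each $\hat m_\omega$ is monotone, so it varies by at most $\delta\Gamma$ within distance $\delta q/4$ of its endpoint argument. This has two consequences for large $q$.

* We have $|G_q(y)-\Gamma|\le\delta\Gamma$ for $y\le\delta q/4$. So $\Gamma R_q=1+O(\delta)+O\big((1+\Gamma q)e^{-\Gamma\delta q/8}\big)=1+O(\delta)$.
* At the endpoint, each centered log-moment-generating function is at most 1 at $\pm1/(\delta\Gamma)$. So $\hat\sigma_\omega=O(\delta\Gamma)$.

For small $\delta$, the endpoint therefore lies in $\mathcal T$. By continuity, the same $q$ works for all nearby $(s,\theta_0,\theta_1)$ and all sufficiently small $\varepsilon$. By compactness, for large $H$ every point of $\mathcal K\times\{1/H\}$ can be steered into $\mathcal T$. Together with Step 3 and the strong Markov property, this contradicts (∗). ∎

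### A.4 Beliefs close to an atom

Fix a reference point $b\in B$ and let $\mathbb Q:=\mathbb P_{0,b}$. With $\pi_\omega$ denoting the initial conditional beliefs, define
$$\lambda_t:=x_0\prod_{s<t}(1+h_s\zeta_{0,s}),\qquad Z_t^\omega(A):=\int_A\ell_t^\omega\,d\pi_\omega,\qquad Z^\omega_t:=Z_t^\omega(B).$$
Then $x=\lambda Z^1/Z^0$. The processes $\lambda$, $Z^0(A)$, and $\lambda Z^1(A)$ are $\mathbb Q$-martingales. They are proportional to the densities of $\mathbb P_{1,b}$, $\mathbb P_{0,A}$, and $\mathbb P_{1,A}$, respectively. In particular, $d\mathbb P_0/d\mathbb Q=Z^0$.

**Lemma 5.** *There are constants $\kappa,\delta,C_0>0$ with the following property. Suppose $x_0\le\kappa$ and $\pi_\omega(|u|\le r)\ge1-2\kappa$ for both $\omega$. If $x_0^{-2}\le T\le\delta r^{-2}$, then with $\mathbb Q$-probability at least $1/2$,*
$$C_0^{-1}\le\lambda_T\sqrt T\le C_0,\qquad|\Theta^0_T|,|\Theta^1_T|\le C_0\sqrt T.\tag{10}$$

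*Proof.* Let $R:=1/\lambda$ and $f(y):=(1-e^{-y})/y$. For a large constant $\Lambda$, define
$$M:=\int_{u<-r}\ell^1(u)f(\Lambda|u|R)\,d\pi_1,\qquad\bar Z:=\int\ell^0\,d(\pi_0+\pi_1).$$
For a small $\varepsilon$, let $\tau$ be the first time that one of four conditions holds: $\bar Z>200$; $\lambda>\varepsilon$; $M>\varepsilon$; or $\ell^\omega(u)\notin[2/3,2]$ for some $\omega$ and $|u|\le r$.

**Step 1: Bounds on $h$.** Let $t<\tau$. Then $Z^0,Z^1\ge1/2$, so $x\ge\lambda/400$. Since $\ell^1\le\ell^0$ for $u\ge0$, we also have $Z^1(u\ge-r)\le202$. The inequality $1\le(1+y)f(y)$ then gives
$$x\le C(\lambda+\Lambda M^*),\qquad M^*:=\int_{u<-r}|u|\,\ell^1(u)f(\Lambda|u|R)\,d\pi_1\le M.$$
Thus $x\le\bar x$ if $\varepsilon$ is small relative to $1/\Lambda$, and so $h\ge\lambda/800$.

The elasticity of $f$ is at most 1 in absolute value. Hence $\Delta M=-\zeta_1M^*+O(hM)$, which gives $M^*\le|\Delta M|+C\varepsilon h$. For small $\varepsilon$, we obtain, whichever action is realized,
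$$\lambda/800\le h\le C(\lambda+|\Delta M|).\tag{11}$$

**Step 2: $M_{t\wedge\tau}$ is a $\mathbb Q$-supermartingale.** Fix $u<-r$. The integrand of $M$ is proportional to $\lambda\ell^1(u)(1-e^{-\Lambda|u|R})$. So it suffices that $e^{-\Lambda|u|R}$ be a $\mathbb P_{1,b+u}$-submartingale.

Since $\Delta R=-Rh\zeta_1$, this process is multiplied each period by $e^{y\zeta_1}$, where $y=\Lambda|u|Rh\ge\Lambda|u|/800$. Using $e^v\ge1+v+(v^+)^2/2$, the factor has mean at least $1-C|u|y+cy^2$. This is at least 1 if $\Lambda$ is large.

**Step 3: Conclusion.** We have $M_0\le2\kappa$. By the maximal inequality, one of the first three conditions triggers $\tau$ with probability at most $0.01+3\kappa/\varepsilon$.

Let $\epsilon_t^2:=\mathbb E_t(\Delta M)^2$. Since $M_{t\wedge\tau}$ is a bounded nonnegative supermartingale, $\mathbb E\sum_{t<\tau}\epsilon_t^2\le CM_0\le C\kappa$. Before $\tau$, (11) and $R_{t+1}=R_t/(1+h\zeta_0)$ give
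$$\mathbb E_t\Delta R\ge ch,\qquad c\le\mathbb E_t\Delta(R^2)\le C+C\epsilon_t^2R^2.$$
The upper bound makes $R_t^2\prod_{s<t}(1+C\epsilon_s^2)^{-1}-Ct$ a supermartingale. So for small $\kappa$, with probability at least $0.98$, $R\le C\sqrt T$ up to time $\tau\wedge T$.

Stop also when this bound fails. The first inequality then gives $\mathbb ES\le C\sqrt T$. The process $\Theta^0$ is a martingale with bounded increments. By (6), with probability at least $0.9$, we therefore also have $|\Theta^\omega|\le C\sqrt T$ up to $\tau\wedge T$. For small $\delta$, this rules out the fourth condition.

Finally, since $\mathbb E_t\Delta(R^2)\ge c$, the expected time until $\tau$ occurs or $R\ge\sqrt T/C'$ is at most $CT/C'^2$. Taking $C'$ large and then applying the maximal inequality to $\lambda$ bounds $\lambda_T\sqrt T$ from above, outside an event of probability $0.1$. ∎

**Proof of Proposition 1.** Under the prior $\delta_b$, $x_t\to0$ $\mathbb Q$-a.s. Given $\varepsilon'$, choose $n$ with $\mathbb Q(x_n<\varepsilon')>1-\varepsilon'$. There are finitely many period-$n$ histories. So this inequality persists as $\pi(\{b\})\to1$, and $\pi_{\omega,n}(\{b\})\to1$.

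Restart at $n$ and apply Steps 1–2 above with $r=0$. Now $M_0=o(1)$, and $\bar Z$ is at most 2 plus a nonnegative martingale that starts at $o(1)$. Hence $\tau=\infty$ with probability at least $1-C\varepsilon'-o(1)$. On this event, $\lambda$ and $M$ converge. By (11), $|\Delta\lambda|\ge c\lambda^2$, so $\lambda\to0$. By (11) again, $h\to0$, and hence $x\to0$. State 1 is symmetric. ∎

### A.5 Rare branches

For dyadic $D$, let $p(D):=(\pi_0+\pi_1)(D<|u|\le2D)$.

**Lemma 6.** *There are constants $K,p_0,c>0$ with the following property. Suppose $x_0\le\kappa$ and $\pi_\omega(|u|\le r)\ge1-2\kappa$ for both $\omega$. Suppose $d\pi_1/d\pi_0\in[1/2,2]$ on $\{|u|\le2D\}$, and $p:=p(D)\le p_0$ satisfies*
$$p\ge\frac\kappa{200}\max\Big\{\frac D{x_0},\frac rD\Big\},\qquad p(D')\le\frac{200}\kappa\,p\max\Big\{\frac{D'}D,\frac D{D'}\Big\}\ \text{ for all dyadic }D'.\tag{12}$$
*Then with $\mathbb P_0$-probability at least $cp$, a $K$-split belief with $x/D\in[1/K,K]$ is reached.*

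*Proof.* Constants are chosen in the following order: $\vartheta$ small, $\varepsilon$ small, $K_1$ large, $C_1$ large, $\gamma$ small, and $p_0$ small. Let $L:=\log(1/p)$.

One of the sets $\{D<u\le2D\}$ and $\{-2D\le u<-D\}$ has mass at least $p/6$ under each $\pi_\omega$. Call it $A$. Define
$$U:=Z^0(A)\ \text{ if $A$ is the upper set},\qquad U:=\lambda Z^1(A)/D\ \text{ if $A$ is the lower set}.$$
Also let $O:=\{|u|>D/(4C_1)\}$.

Set $T:=\lceil(C_0/\vartheta D)^2\rceil$. By (12), Lemma 5 applies. Condition on a period-$T$ history satisfying (10). Then $cD\le\lambda_T\le\vartheta D$. By (6), $\ell^\omega_T\le Ce^{-cu^2/D^2}$ everywhere, and $\ell_T^\omega\ge c$ on $A$. Hence, using (12),
$$U_T\asymp p,\qquad Z_T^\omega(O)\le CC_1p.$$

Let $\tau\ge T$ be the first time that $U\ge\gamma$ or one of the following *failures* occurs:

* (F1) $Z^0(O)>1$ or $\lambda Z^1(O)>\vartheta D$.
* (F2) $t>C_1L/D^2$, or $|\Theta^\omega|>C_1L/D$ for some $\omega$.
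* (F3) A condition on $\lambda$, specified in Steps 2 and 3.

Call $\tau$ a *success* if no failure occurs at $\tau$.

**Step 1: Common estimates.** Suppose (F2) has not occurred. The set $\{|u|\le D/L^2\}$ contains $\{|u|\le r\}$, and on it $\ell^\omega=1+o(1)$ as $p\to0$. The rest of $O^c$ has mass at most $CpL^2$ by (12), and on it $\ell^\omega\le p^{-1/4}$. Thus $Z^\omega(O^c)\in[1/2,2]$. If (F1) has not occurred either, then
$$1/2\le Z^0\le3,\qquad\lambda/6\le x\le4\lambda+2\vartheta D.\tag{13}$$

Let $\tilde{\mathbb Q}$ have density $U_t/U_T$ with respect to $\mathbb Q$. We can write $U_{t+1}=U_t(1+e\zeta_0)$, where $e\in[D,2D]$ in the upper case and $e\in[h-2D,h-D]$ in the lower case. Under $\tilde{\mathbb Q}$, the success probability of the action is $b+g_0+e$. In both cases, (F3) will ensure that $x\le\bar x$ and $|e|\asymp D$ before $\tau$. So $\log U$ has drift at least $cD^2$, and
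$$\tilde{\mathbb E}(\tau-T)\le CL/D^2.\tag{14}$$

By the maximal inequality, (F1) has $\mathbb Q$-probability at most $CC_1p$. Since $U_\tau\le2\gamma$, its $\tilde{\mathbb Q}$-probability is at most $CC_1\gamma\le0.1$.

Steps 2 and 3 show that (F3) has $\tilde{\mathbb Q}$-probability at most $0.1$, and that
$$\tilde{\mathbb E}(S_\tau-S_T)\le CL/D.\tag{15}$$
The constants in (14) and (15) do not depend on $C_1$. Since $\Theta^0$ has bounded increments and drift $O(D)$, these bounds and (6) imply that (F2) has probability at most $0.1$ for large $C_1$.

Success therefore has $\tilde{\mathbb Q}$-probability at least $0.7$. Its $\mathbb Q$-probability is then at least $cp$. As $Z^0_\tau\ge1/2$, so is its unconditional $\mathbb P_0$-probability.

**Step 2: A lower branch.** Let (F3) be the condition $\lambda>100\vartheta D$. Before $\tau$, (13) gives $h\le D/2$. Thus $e\le-D/2$, and (15) follows from (14). Since $e<0$, the process $\lambda$ is a $\tilde{\mathbb Q}$-supermartingale. Hence (F3) has probability at most $0.01$.

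At a success, $\lambda Z^1\asymp D$ and $\lambda Z^1(A)\ge\gamma D$. So $x\asymp D$, $\pi_{1,\tau}(A)\ge c$, and $\pi_{0,\tau}(O^c)\ge1/6$. This belief is split.

**Step 3: An upper branch.** Define
$$s:=\lambda/D,\qquad d:=K_1+\log(\gamma/U),\qquad N:=(s^{-2}+s^{1/2})/d^2,$$
and let (F3) be the condition $N\ge\varepsilon$. Before $\tau$, we have $d\ge K_1$, and (6) gives $d=O(L)$. Thus $\lambda=O(DL^4)=O(pL^4)$ is small. By (13),
$$\lambda/12\le h\le8\lambda+4\vartheta D.$$

Each period, $s$ is multiplied by $1+h\zeta_0$, and $d$ falls by $\log(1+e\zeta_0)$. Since $\tilde{\mathbb E}_t\zeta_0\asymp D$, Taylor's theorem gives
$$\tilde{\mathbb E}_t\Delta\frac{s^{-2}}{d^2}\le\frac{s^{-2}}{d^2}\Big(-chD+Ch^2+C\,\frac{hD+D^2}d\Big),\qquad\tilde{\mathbb E}_t\Delta\frac{s^{1/2}}{d^2}\le\frac{s^{1/2}}{d^2}\big(CD^2-ch^2\big).$$

Consider the first bound. If $s\le\vartheta$, then $h\le12\vartheta D$, and the bracket is at most $D^2(-cs+C/d)$. This is negative for small $\varepsilon$, because $N<\varepsilon$ implies $sd>\varepsilon^{-1/2}$. If $s>\vartheta$, then $h\le12sD$, and the bound is at most $CD^2/d^2$.

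For the second bound, $sD/12\le h\le C(s+1)D$ implies
$$s^{1/2}(CD^2-ch^2)\le C'D^2-c'h^2.\tag{16}$$
Altogether, $\tilde{\mathbb E}_t\Delta N\le CD^2/d^2$.

The process $1/d$ has drift at least $cD^2/d^2$ and is at most $2/K_1$ up to $\tau$. Therefore $\tilde{\mathbb E}\sum_{T\le t<\tau}D^2/d_t^2\le C/K_1$. Since $N_T\le C/K_1^2$, we get $\tilde{\mathbb E}N_\tau\le C/K_1$. So (F3) has probability at most $0.1$ for large $K_1$.

The drift of $s^{1/2}$ itself is bounded by the left side of (16). With (14), this gives $\tilde{\mathbb E}\sum_{T\le t<\tau}h_t^2\le CL$. Then (15) follows from $h\le D+h^2/D$.

At a success, $d\le K_1$ and $N<\varepsilon$, so $\lambda\asymp D$. Hence $x\asymp D$, $\pi_{0,\tau}(A)\ge\gamma/3$, and $\pi_{1,\tau}(O^c)\ge c$. This belief is split. ∎

### A.6 Proof of Lemma 3

Let $\delta_1$ be small, depending on $K$ and $\kappa$. Regularity implies that $d\pi_1/d\pi_0\asymp1$ on an interval of length $O(x_0)$ with $\pi_0$-mass at least $1-\delta_1/2$. If no interval of length $\delta_1x_0$ has $\pi_0$-mass $1-\delta_1$ or more, then by (Q) the initial belief is split, and Lemma 2 applies.

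So suppose such an interval exists. Let $[b-r,b+r]$ be a shortest interval with $\pi_0$-mass at least $1-\kappa$. By the restriction on atoms, $r>0$. Also, $2r\le\delta_1x_0$ and $\pi_0(|u|>2\delta_1x_0)\le\delta_1$.

By regularity and the Cauchy–Schwarz inequality, $\int e^{\pm K|u|/x_0}d\pi_0=1+O(\sqrt{\delta_1})$. Hence $d\pi_1/d\pi_0=1+O(\sqrt{\delta_1})$ on $\{|u|\le4\delta_1x_0\}$. In particular, the hypotheses of Lemma 5 hold.

We first note a consequence of Lemma 5. Take $D\in[2r,2\delta_1x_0]$ and $T=\lfloor\delta/D^2\rfloor$. On the event (10), $\ell_T^\omega\le C$ everywhere and $\ell^\omega_T\ge c$ on $\{|u|\le2D\}$. Therefore:

**(R)** With $\mathbb P_0$-probability at least $c$, we have $x_T\asymp D$ and $\pi_{\omega,T}\ge c\,\pi_\omega$ on $\{|u|\le2D\}$.

**Case 1: $\pi_0(|u|\le4r)\ge1-\kappa/2$.** No interval of length $r$ has mass $1-\kappa$ or more. By (Q) and (R) with $D=2r$, a split belief is reached with probability at least $c$. Lemma 2 completes this case.

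**Case 2: $\pi_0(|u|>4r)>\kappa/2$.** Let $\mathcal D$ be the set of dyadic numbers in $[2r,2\delta_1x_0]$. Then $\sum_{D\in\mathcal D}p(D)\ge\kappa/4$. Set $q=p$ on $\mathcal D$, $q=\kappa/100$ at the two dyadic numbers adjacent to $\mathcal D$, and $q=0$ elsewhere.

Write $\rho(D,D'):=\max\{D/D',D'/D\}$. Call $D$ *dominant* if $q(D')\le\rho(D,D')q(D)$ for all $D'$. For any $D'$, a maximizer of $q(D)/\rho(D,D')$ over $D$ is dominant and satisfies $q(D')\le q(D)/\rho(D,D')$. Since $\sum_{D'}1/\rho(D,D')=3$, dominant scales carry at least one third of the total of $q$. Hence
$$\sum_{D\in\mathcal D\text{ dominant}}p(D)\ge\frac\kappa{12}-\frac\kappa{50}>\frac\kappa{20}.$$

Every dominant $D\in\mathcal D$ satisfies (12). Indeed, comparison with the two adjacent scales gives the first inequality. Since $p(D')\le2$, it also gives the second inequality for $D'\notin\mathcal D$.

For each such $D$, a split belief with $x\asymp D$ is reached with probability at least $cp(D)$. This follows from Lemma 6 if $p(D)\le p_0$. Otherwise it follows from (R), applied to $\{|u|\le r\}$ and one side of $\{D<|u|\le2D\}$. By Lemma 2,
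$$\mathbb P_0(cD\le x_\infty\le CD)\ge cp(D).$$
Any value of $x_\infty$ lies in a bounded number of these intervals. Summing over dominant $D$ gives $\mathbb P_0(x_\infty>0)\ge c$. ∎

### A.7 Proof of Theorem 1

Relabeling both states and both actions preserves Assumption 1. It therefore suffices to show that $\mathcal L:=\{x_t\to0,\ \pi(\{\beta\})=0\}$ is $\mathbb P_0$-null.

Suppose not. By Lévy's zero–one law, for every $\varepsilon>0$ there is a history after which $x\le\varepsilon$ and $\mathcal L$ has conditional probability at least $1-\varepsilon$. Restart from this history. Below, $c_1,c_2,c,C$ do not depend on it or on $\varepsilon$, while $O(1)$ terms may. By Lemma 1 and the maximal inequality, $\mathbb P_0(\tau^*<\infty)\le C\varepsilon$.

For dyadic $a$, let $N_a:=a^2\#\{t<\tau^*:a/2<x_t\le a\}$. Lemma 4 holds from every joint belief, so conditioning at each visit gives $\mathbb E_0N_a^2\le C$.

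Let $\tau$ be the minimum of $\tau^*$ and the first time that $x\le y$. The relative entropy of $\mathbb P_0$ with respect to $\mathbb P_1$ on histories up to $\tau$ is $\mathbb E_0\log(x_0/x_\tau)$. It can only increase if $\beta$ is also observed. By the chain rule, for small $\varepsilon$ and as $y\to0$,
$$\tfrac12\log(1/y)-O(1)\le\mathbb E_0\log\frac{x_0}{x_\tau}\le\mathrm{KL}(\pi_0,\pi_1)+C\,\mathbb E_0\sum_{t<\tau}h_t^2\le O(1)+C\sum_{y<a\le2\bar x}\mathbb E_0N_a.$$
Hence $\mathbb E_0N_a\ge c$ for arbitrarily small $a$. For these $a$, the second-moment bound gives $\mathbb P_0(N_a\ge c_1)\ge c_2$.

Fix such an $a$, sufficiently small, and let $n:=\lfloor c_1/(2a^2)\rfloor$. If $N_a\ge c_1$, then $x_t>a/2$ at some $t\ge n$. By the maximal inequality, $\mathbb P_0(x_n\ge ca)\ge c_2/2$.

Outside an event of probability $c_2/4+C\varepsilon$, we have $\tau^*>n$ and the following four properties.

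* $x_n\le Ca$. By Lemma 4, $x$ falls below a fixed multiple of $a$ before time $n$, after which the maximal inequality applies.
* $S_n\le C/a$, by Lemma 4. So $\log(d\pi_{1,n}/d\pi_{0,n})$ has Lipschitz constant at most $O(1)+C/a\le2C/a$.
* $\int e^{n(\beta-f_n)^2}d\pi_{0,n}\le C$, by (4).
* The atoms of $\pi_{0,n}$ have total mass below $1/2$, since this mass has expectation at most $\varepsilon$.

Thus, with probability at least $c_2/8$, the period-$n$ belief is $K$-regular and has $x_n\asymp a$, where $K$ does not depend on $\varepsilon$. Lemma 3 gives $\mathbb P_0(x_\infty>0)\ge c$. For $\varepsilon<c$, this is a contradiction. ∎

## B Proofs for Section 4

### B.1 Proof of Proposition 2

*Part 1.* If $\mu_\infty\in(0,1)$, then (3) implies $Y_t\to0$, so $h(\mu_\infty)\le w$. Assumption 1 gives $h(\mu)\ge c\mu(1-\mu)$. Hence $\mathbb E|\mu_\infty-\omega|=2\,\mathbb E[\mu_\infty(1-\mu_\infty)]\le Cw$.

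*Part 2.* Each rejection multiplies $x$ by a factor of at most $1-h$. So a bounded number of rejections leads to $c\le x\le\bar x/10$, and changes the densities of $\pi_\omega$ by bounded factors. Restart there, and let $\tau$ be the minimum of $\tau^*$ and the first time that $x\le w$.

Take a reference point in the support of $\pi$, so that $\Theta^0$ has drift $O(w)$. By Lemma 4 and (6), with $\mathbb P_0$-probability at least $1/2$, we have $x_\tau\le\bar x$, $\tau\le C/w^2$, and $|\Theta_\tau^\omega|\le C/w$. On this event, $d\pi_{\omega,\tau}/d\pi\asymp1$.

By the bound on the standard deviation, no interval of length $\delta w/2$ has $\pi$-mass $1-\delta^2/2$ or more. Therefore the belief at $\tau$ is either confounded with $x>w$ or, by (Q), split with $x\asymp w$. Lemmas 1 and 2 give $\mathbb P_0(x_\infty\ge cw)\ge c$, which implies both claims. ∎

### B.2 Proof of Proposition 3

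At precision $\gamma$, state $\omega$ predicts success with probability $p_\omega=m_\omega+\gamma\omega$. Let $\bar p:=\sum_\omega\mu(\omega)p_\omega$. Then $\Delta\mu(\omega)=\mu(\omega)(p_\omega-\bar p)\xi(\bar p)$. By strong convexity,
$$\mathbb E_t\Delta v\ge c\sum_\omega\mu(\omega)^2(p_\omega-\bar p)^2.$$

Suppose two distinct states $\omega,\omega'$ each have probability at least $\delta$, and fix a small $\gamma_0>0$. At one of the precisions $0$ and $\gamma_0$, we have $|p_\omega-p_{\omega'}|\ge\gamma_0|\omega-\omega'|/2$. Since $\mathcal C\ge\mathcal C(0)$, the optimal precision must yield
$$\mathbb E_t\Delta v\ge c\delta^2\gamma_0^2-\big(\mathcal C(\gamma_0)-\mathcal C(0)\big).$$
For small $\gamma_0$, the right side is a positive constant.

As $v(\mu_t)$ is a bounded submartingale, there are a.s. finitely many such periods for each $\delta$. So $\mu_\infty$ is a point mass. Being a posterior, it is a.s. concentrated on the true state. ∎

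## References

Acemoglu, D., V. Chernozhukov, and M. Yildiz (2016): "Fragility of Asymptotic Agreement under Bayesian Learning," *Theoretical Economics*, 11.

Ethier, S. N., and T. G. Kurtz (1986): *Markov Processes: Characterization and Convergence*, Wiley.

Frick, M., R. Iijima, and Y. Ishii (2020): "Misinterpreting Others and the Fragility of Social Learning," *Econometrica*, 88.

Frick, M., R. Iijima, and Y. Ishii (2023): "Belief Convergence under Misspecified Learning: A Martingale Approach," *Review of Economic Studies*, 90.

Goeree, J. K., T. R. Palfrey, and B. W. Rogers (2006): "Social Learning with Private and Common Values," *Economic Theory*, 28.

Jackson, M. O., S. Malladi, and D. McAdams (2026): "The Fragility of Social Learning with Noisy Messages," arXiv:2608.18283.

Kaji, T., M. Kandori, and Y. Yamamoto (2026a): "Persistent Misperception with Correctly Specified Models, Part I: General Smooth Policy," arXiv:2611.39026.

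Kaji, T., M. Kandori, and Y. Yamamoto (2026b): "Persistent Misperception with Correctly Specified Models, Part II: Rational Under-learning," arXiv:2611.39027.

Lai, T. L., and H. Robbins (1982): "Iterated Least Squares in Multiperiod Control," *Advances in Applied Mathematics*, 3.

McLennan, A. (1984): "Price Dispersion and Incomplete Learning in the Long Run," *Journal of Economic Dynamics and Control*, 7.

Smith, L., and P. Sørensen (2000): "Pathological Outcomes of Observational Learning," *Econometrica*, 68.

Stroock, D. W., and S. R. S. Varadhan (1972): "On the Support of Diffusion Processes with Applications to the Strong Maximum Principle," *Proceedings of the Sixth Berkeley Symposium on Mathematical Statistics and Probability*, 3.
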